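# Bandwidth Limits of Distributed Sufficient Dimension Reduction for Heterogeneous Massive Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed inverse regression is cheap to communicate, but it misses directions that act on the response in a symmetric or oscillating way. We ask whether more nodes, more rounds and unlimited computation can recover such directions at a similar cost per network edge. Firstly, we give a general lower bound for interactive protocols on trees, which involves only the low-degree terms of the likelihood ratio. Secondly, for periodic links in dimension $p$, we show that some edge must carry order $p^2/\log^5(N+p)$ bits, even when the total sample size $N$ is superpolynomial. This is sharp up to logarithms. It also bounds memory times passes for streaming algorithms, with no restriction on the number of passes. Finally, for weak order-$k$ signals whose signs vary across $m$ nodes of size $n\le p^{1/3}$, we find the exact threshold exponent under nearly linear bandwidth: $mn^2\lambda^2=p^{k+o(1)}$, where $\lambda$ is the signal strength. All the lower bounds are unconditional.

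*Key words and phrases:* Central subspace, communication complexity, heterogeneity, low-degree likelihood ratio, multi-pass streaming.

## 1 Introduction

Xu, Zhu and Fan (2022) studied sufficient dimension reduction when $N=mn$ independent observations are spread over $m$ nodes, each with its own link function. We consider the simplest case of their model:

$$F_j(Y_{i,j}\mid x_{i,j})=F_j(Y_{i,j}\mid \beta^{\mathrm T}x_{i,j}),\qquad x_{i,j}\sim N(0,I_p),\quad \|\beta\|=1, \tag{1.1}$$

for $i=1,\dots,n$ and $j=1,\dots,m$. Lower bounds for (1.1) persist in larger models that allow unknown covariances or distinct local central subspaces.

Their algorithms average local inverse regression estimates (Li, 1991), so each node sends $O(p)$ numbers. These estimates see only the first inverse moment. The natural question is whether the rest of the central subspace can also be found at low communication cost.

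To make this precise, let the $m$ nodes form an arbitrary tree of maximum degree three. A central node without data is attached by one further edge. In each of finitely many rounds, every node sends its neighbors messages that depend on its data, the messages it has received, and a public random seed. The central node then reports a unit vector $\widehat\beta$. The protocol has **bandwidth $t$** if, for each seed, the complete history of each edge takes at most $2^t$ values. Computation and storage at the nodes are unrestricted. The definition covers three familiar cases.

- An algorithm that averages local $s$-vectors and broadcasts the result $J$ times sends $O(Js)$ numbers over each edge, however large $m$ is.
- A server-based protocol that uses $t$ bits in total can be run with bandwidth $t$, by relaying every message to everyone.
- A streaming algorithm with $S$ bits of memory and $J$ passes is a protocol on a path, with $n=1$ and $t=2JS$.

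Bounds on total communication, such as those of Braverman et al. (2016) and Barnes, Han and Özgür (2020), say little about bandwidth when $m$ is large. The multi-pass bounds of Dudeja and Hsu (2024) for tensor problems concern the product $NJS$, so they also weaken as $N$ grows. Cutting the network in two does not help, because one side holds enough data to determine $\beta$.

Quadratic memory bounds that survive very large samples began with Raz (2016). They were extended by Garg, Raz and Tal (2018) and, for noisy parities, by Garg et al. (2021). These are one-pass results. Lyu et al. (2023) reached $o(\log\log p)$ passes and asked what happens with $p^{o(1)}$ passes.

For (1.1), hardness is known for low-degree and statistical query algorithms (Damian et al., 2024). For periodic links it is known for polynomial-time algorithms under lattice assumptions (Bruna et al., 2021; Song, Zadik and Bruna, 2021). To our knowledge, Corollary 1 below is the first nearly quadratic bound for such problems that allows both superpolynomial samples and polynomially many passes.

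Section 2 states the general bound. Sections 3 and 4 apply it to oscillating and to heterogeneous links. Section 5 lists the limitations, and Sections S1–S5 contain the proofs. Constants $c,C$ may change from line to line, and $p$ is taken sufficiently large.

## 2 A General Lower Bound

Let $\nu$ be the uniform law on the unit sphere and $\mathcal D_j$ the data at node $j$. Let $Q$ be a reference law under which the nodes are independent. Suppose that, given $\beta=b$, the nodes are independent and $\mathcal D_j$ has likelihood ratio

$$Z_j(b)=\sum_{r\ge0}Z_{j,r}(b),\qquad Z_{j,0}=1,\qquad E_QZ_{j,r}(b)=0\ \ (r\ge1),$$

with real terms and convergence in $L^1(Q\otimes\nu)$. For a set $I$ of nodes, put $Z_I=\prod_{j\in I}Z_j$, and let $Z_{I,r}$ collect the terms of total degree $r$. In the lower bounds, $\|\cdot\|_u$ is the norm of $L^u(Q\otimes\nu)$.

A tree of maximum degree three with $v\ge2$ vertices has an edge whose removal leaves at most $3v/4$ vertices on each side. Split the $m$ nodes recursively in this way down to single nodes, and call all the resulting sets, including the full set, *clusters*. Put

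$$h=\lceil4\log m\rceil+1,\qquad q=4h+8 .$$

The recursion has depth at most $h$, and at most $h$ edges leave any cluster. For a deterministic protocol, let $\Pi_I$ be the joint history of the edges leaving $I$. It takes at most $2^{ht}$ values. Define

$$g_{I,r}(b)=E_Q\{Z_{I,r}(b)\mid\Pi_I\}.$$

Given $\Lambda\ge4$ and $\kappa>0$, let $R=\lceil q\kappa^{-1}\log\Lambda\rceil$. We use two conditions.

(C1) Every cluster $I$ satisfies $\sum_{r\le R}e^{\kappa r}\|g_{I,r}\|_q\le\Lambda$.

(C2) Every node $j$ satisfies $\sum_{r\ge0}e^{\kappa r}\|g_{\{j\},r}\|_1\le\Lambda$.

**Theorem 1.** *Assume Conditions (C1) and (C2), and let $\beta\sim\nu$. Then, for every $\rho>0$,*

$$\mathrm{pr}(|\widehat\beta^{\mathrm T}\beta|\ge\rho)\le2\Lambda^2e^{-p\rho^2/2}+\Lambda^{-1}.$$

Both conditions concern a law under which $b$ is independent of the messages. We verify them using only the number of values of $\Pi_I$, which is why the number of rounds plays no role. Randomized protocols are handled by fixing the seed.

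Truncating the likelihood ratio by degree is the idea of the low-degree method (Hopkins, 2018). Using noise to suppress the high-degree part of a small-memory computation is familiar from pseudorandomness (Chattopadhyay et al., 2018; Forbes and Kelley, 2018). Our proof alternates truncation in degree with truncation in value along the clusters.

## 3 When the Links Oscillate

Write $L=\log(N+p)$. The links below may differ across nodes and may be known to the algorithm.

(C3) At node $j$, the response has conditional density $f_j(y\mid\omega\beta^{\mathrm T}x)$, where $\omega\ge8L^{1/2}$ and, for a constant $\kappa>0$,

$$f_j(y\mid u)=\bar f_j(y)\sum_{a\in\mathbb Z}c_{j,a}(y)e^{\mathrm iau},\qquad c_{j,0}=1,\qquad |c_{j,a}(y)|\le e^{-3\kappa|a|}.$$

**Example 1:** The binary model $\mathrm{pr}(Y=\pm1\mid x)=\{1\pm\sin(\omega\beta^{\mathrm T}x)\}/2$ has $|c_{j,\pm1}|=1/2$ and no higher coefficients.

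**Example 2:** Let $Y=\sin(\omega\beta^{\mathrm T}x)+\varepsilon$ with a logistic or Student error. Uniformly in $y$, the ratio $f_j/\bar f_j$ is bounded below on the real line, and is bounded and analytic in a strip. Hence $|c_{j,a}|\le\min(1-c,Ce^{-c|a|})$ for $a\neq0$, which gives the required decay.

**Theorem 2.** *Assume Condition (C3) and $L\le p^{1/5}$. There is $c>0$, depending only on $\kappa$, such that the following holds. If $n\le cp$ and*

$$t\le cp^2/L^5,$$

*then every protocol of bandwidth $t$ satisfies $\mathrm{pr}(|\widehat\beta^{\mathrm T}\beta|\ge1/L)\le\exp(-cp/L^3)$ when $\beta\sim\nu$.*

**Corollary 1.** *The same conclusion holds for every streaming algorithm with $S$ bits of memory and $J$ passes such that $2JS\le cp^2/L^5$.*

For instance, $p^{0.4}$ passes with $p^{1.5}$ bits of memory fail even on $\exp(p^{0.01})$ observations.

The restrictions on $t$ and $n$ are both sharp up to powers of $L$. Take Example 1 with $\omega=8L^{1/2}$. For a unit vector $v$,

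$$2E\{Y\sin(\omega v^{\mathrm T}x)\}=e^{-\omega^2\|v-\beta\|^2/2}-e^{-\omega^2\|v+\beta\|^2/2}.$$

Maximize the empirical version over a $1/\omega$-net of size at most $(3\omega)^p$. By Hoeffding's inequality, $N_0=Cp\log\omega$ observations give error at most $2/\omega$ with probability tending to one. Forwarding them, suitably rounded, takes bandwidth $O(p^2\log p\log\omega)$. If $n\ge N_0$, one node can do the work and send $O(p\log\omega)$ bits.

Thus the required bandwidth jumps from nearly $p$ to nearly $p^2$ as $n$ falls below the order of $p$. Adding polynomially many nodes does not reduce it.

## 4 When the Local Links Are Heterogeneous

Fix $k\ge2$ and $a>0$, and put $\lambda=p^{-a}$. The exponent $a$ may be arbitrarily small. Let $\mathrm{He}_k$ be the $k$th Hermite polynomial.

(C4) We have $2\le n\le p^{1/3}$ and $|Y|\le1$. At every node, $\gamma_j=(k!)^{-1/2}E\{Y_{1,j}\mathrm{He}_k(\beta^{\mathrm T}x_{1,j})\}$ satisfies $\gamma_j^2\ge\lambda$.

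Here $Y$ may be a bounded transformation of the original response, such as a slice indicator. For $k=2$, $\gamma_j$ is the signal used by principal Hessian directions (Li, 1992). Its sign is unknown and may vary with $j$, so pooling can cancel it.

Define the Hermite tensor $\mathcal H_k(x)=E_\xi(x+\mathrm i\xi)^{\otimes k}$, where $\xi\sim N(0,I_p)$. Let $A(x)$ be $(k!)^{-1/2}\mathcal H_k(x)$ arranged as a $p\times p^{k-1}$ matrix. The following algorithm combines Hermite unfolding (Damian, Lee and Bruna, 2025) with within-node replicates (Duchi et al., 2022; Niu et al., 2024). Fix $\epsilon>0$.

**Algorithm 1**

1. At node $j$, average $YA(x)$ over two disjoint groups of $\lfloor n/2\rfloor$ observations to get $\widehat A_{j,1}$ and $\widehat A_{j,2}$. Form $\widehat\Omega_j=(\widehat A_{j,1}\widehat A_{j,2}^{\mathrm T}+\widehat A_{j,2}\widehat A_{j,1}^{\mathrm T})/2$.

2. At the central node, draw $v\sim\nu$.

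3. Broadcast $v$, add the vectors $\widehat\Omega_jv$ along the tree, and replace $v$ by the normalized sum. Do this $\lceil2/\epsilon\rceil$ times and report $\widehat\beta=v$.

At most $\lceil p^{k+\epsilon}/(n\lambda)^2\rceil$ nodes contribute, and the others only relay. Each transmitted number is rounded to $O(\log p)$ bits, so the bandwidth is $O(p\log p)$.

**Theorem 3.** *If $mn^2\lambda^2\ge p^{k+\epsilon}$, then Algorithm 1 satisfies $|\widehat\beta^{\mathrm T}\beta|\to1$ in probability, uniformly over the models satisfying Condition (C4).*

**Theorem 4.** *Suppose that $2\le n\le p^{1/3}$, $mn^2\lambda^2\le p^{k-\epsilon}$ and $t\le p^{1+\delta}$, for a fixed $0\le\delta<\min\{a/k,\epsilon/(2k)\}$. For every sequence of protocols of bandwidth $t$, there are models satisfying Condition (C4) under which $\widehat\beta^{\mathrm T}\beta\to0$ in probability.*

The total sample size required under nearly linear bandwidth is therefore

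$$N=p^{k+o(1)}/(n\lambda^2).$$

For $k=2$ and a common sign, the usual principal Hessian estimate needs only $N=p^{1+o(1)}/\lambda$, and power iteration computes it with nearly linear bandwidth. Heterogeneity thus costs a factor of about $p/(n\lambda)$, which no amount of interaction removes.

The hard models are as follows. Write $e^{-k^2/2}\sin^ku=\sum_\alpha s_\alpha u^\alpha$, where $\alpha\in\{k,k+2,\dots\}$. For $\sigma\le1$ and $\xi\sim N(0,1)$, put

$$\phi(z)=e^{-k^2/2}E\sin^k\{\sigma(z+\mathrm i\xi)\}=\sum_\alpha s_\alpha\sigma^\alpha\mathrm{He}_\alpha(z).$$

Expanding $\sin^k$ in exponentials shows that $|\phi|\le1$. With independent uniform signs $\theta_j$, let

$$\mathrm{pr}(Y_{i,j}=\pm1\mid x_{i,j},\theta_j)=\{1\pm\theta_j\phi(\beta^{\mathrm T}x_{i,j})\}/2. \tag{4.1}$$

Choose $\sigma$ so that $k!e^{-k^2}\sigma^{2k}=\lambda$. Then Condition (C4) holds for every choice of signs.

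Let $Q$ make the responses uniform signs independent of the covariates, so that $Z_j(b)=E_\theta\prod_i\{1+\theta Y_{i,j}\phi(b^{\mathrm T}x_{i,j})\}$. We grade by the power of $\sigma$. On the sphere, $\mathrm{He}_\alpha(b^{\mathrm T}x)=\langle\mathcal H_\alpha(x),b^{\otimes\alpha}\rangle$, which extends $Z_{I,r}$ to a homogeneous polynomial of degree $r$ in $b\in\mathbb R^p$.

## 5 Concluding Remarks

Both lower bounds concern specified families of links, and they do not classify every fixed link. Theorem 2 needs a frequency of order at least $L^{1/2}$ and uses the noise in an essential way. Theorem 4 needs a polynomially vanishing signal and $n\le p^{1/3}$. In its proof, only Lemma 5 needs more than $n\le p$. Whether the same threshold holds for a constant signal and for larger nodes is left open.

## S1 Some Useful Lemmas

Lemma 1 is used for Theorem 2, and Lemmas 2–5 are used for Theorem 4.

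**Lemma 1.** *Let $X$ be a standard Gaussian $N'\times p$ matrix, where $N'\le e^{2L}$ and $L\le p^{1/5}$. Let $\mathcal A\subset\mathbb Z^{N'}$ have at most $e^{p/16}$ elements, each of Euclidean norm at most $p$. For $\omega\ge8L^{1/2}$, put*

$$\Theta=\sum_{a\in\mathcal A}\Big|\int e^{\mathrm i\omega a^{\mathrm T}Xb}\,d\nu(b)\Big|,\qquad M=\frac{p}{20\log p}.$$

*Then $(E\Theta^M)^{1/M}\le84$.*

**Proof of Lemma 1:** At a vector of norm $z$, the characteristic function of $\nu$ is $\Gamma(\mu+1)(2/z)^\mu J_\mu(z)$, where $\mu=p/2-1$. This equals $\prod_l(1-z^2/j_l^2)$, where the Bessel zeros satisfy $j_l>\mu$ and $\sum_lj_l^{-2}=1/(2p)$. Use the product for $z\le\mu$ and $|J_\mu|\le1$ for $z>\mu$. The modulus is then at most $e^{-z^2/(2p)}+e^{-p/8}$, so

$$\Theta\le1+\sum_{a\in\mathcal A}\exp(-32L\|X^{\mathrm T}a\|^2/p). \tag{A.1}$$

Start from the subspace $V=\{0\}$. As long as some $a\in\mathcal A$ satisfies

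$$\mathrm{dist}(X^{\mathrm T}a,X^{\mathrm T}V)<p^{1/2}\mathrm{dist}(a,V)/4,$$

adjoin it to $V$, stopping in any case at dimension $\lfloor p/2\rfloor$. Let $d$ be the final dimension.

For a fixed linearly independent sequence of length $s\le p/2$, the successive squared ratios of these two distances are independent chi-squared variables with at least $p/2$ degrees of freedom. Each is below $p/16$ with probability at most $(e^{7/8}/8)^{p/4}\le e^{-p/4}$. A union bound over sequences gives

$$\mathrm{pr}(d\ge s)\le e^{-3ps/16}. \tag{A.2}$$

If $d<\lfloor p/2\rfloor$, each summand in (A.1) is at most $\exp\{-2L\,\mathrm{dist}(a,V)^2\}$. The ball of radius $p$ in $V$ has a $1/p$-net of size at most $p^{3d}$. Each $a\in\mathcal A$ has a net point $v$ with $\|a-v\|^2\le\mathrm{dist}(a,V)^2+p^{-2}$. By Poisson summation, a Gaussian sum over the integers is largest when it is centered. Hence, for every $v$,

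$$\sum_{a\in\mathbb Z^{N'}}e^{-2L\|a-v\|^2}\le(1+3e^{-2L})^{N'}\le e^3 .$$

It follows that $\Theta\le1+2e^3p^{3d}\le42p^{3d}$. The last bound also holds when $d=\lfloor p/2\rfloor$, because $\Theta\le|\mathcal A|$. Since $p^{3M}=e^{3p/20}$, (A.2) yields $E\Theta^M\le2\cdot42^M$. □

For a symmetric tensor, write $\|T\|=\sup_{\|v\|=1}|T(v,\dots,v)|$. The next proof compares Haar and Gaussian matrices, in the spirit of Ellis et al. (2024), and uses Gaussian decoupling (Kwapień, 1987).

**Lemma 2.** *Let $H$ and $T$ be symmetric tensors of order $\ell$, with $H$ traceless, and let $O$ be a Haar orthogonal matrix. For $u\ge2$,*

$$\|\langle H,O^{\otimes\ell}T\rangle\|_u\le\{C(1+u\ell/p)\}^{\ell/2}\|H\|_F\|T\|.$$

**Proof of Lemma 2:** The case $\ell=0$ is trivial. Since $O^{\mathrm T}$ is also Haar, we may let $O$ act on $H$. Write a standard Gaussian $p\times p$ matrix in polar form, $W=OS$, with $O$ and $S$ independent.

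The operator $ES^{\otimes\ell}$ preserves the symmetric tensors and commutes with the orthogonal group. The traceless ones form an irreducible component of multiplicity one, so the operator acts on them as a scalar $c_\ell$. Testing on $(e_1+\mathrm ie_2)^{\otimes\ell}$ gives

$$c_\ell=E\{(S_{11}+S_{22})/2\}^\ell\ge(E\,\mathrm{tr}S/p)^\ell\ge(cp^{1/2})^\ell.$$

Moreover, $E(W^{\otimes\ell}H\mid O)=c_\ell O^{\otimes\ell}H$.

Now write $W=\ell^{-1/2}(W_1+\dots+W_\ell)$ with independent standard Gaussian matrices. Every Wick contraction takes a trace of $H$, so $E\{(W_1\otimes\dots\otimes W_\ell)H\mid W\}=\ell^{-\ell/2}W^{\otimes\ell}H$. By Jensen's inequality, the norm to be bounded is at most $c_\ell^{-1}\ell^{\ell/2}$ times the left side of

$$\|\langle(W_1\otimes\dots\otimes W_\ell)H,T\rangle\|_u\le\|H\|_F\|T(w_1,\dots,w_\ell)\|_u, \tag{A.3}$$

where the $w_l$ are independent standard Gaussian vectors.

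We prove (A.3) for arbitrary tensors by induction on $\ell$. Write $H=\sum_se_s\otimes H_s$ and $\Xi_s=(W_2\otimes\dots\otimes W_\ell)H_s$. Given the $\Xi_s$, the variable on the left is Gaussian with variance $\sum_s\|T(\cdot,\Xi_s)\|^2$. By Minkowski's inequality in $L^{u/2}$, its squared $L^u$ norm is at most $\sum_s\|T(w_1,\Xi_s)\|_u^2$. The induction hypothesis, applied conditionally on $w_1$, gives (A.3).

Finally, polarization with independent signs $\varepsilon_l$ gives

$$\ell!\,T(w_1,\dots,w_\ell)=E_\varepsilon\Big\{\prod_l\varepsilon_l\,\Big\langle T,\Big(\sum_l\varepsilon_lw_l\Big)^{\otimes\ell}\Big\rangle\Big\}.$$

The right side has $L^u$ norm at most $\ell^{\ell/2}\|T\|(p+u\ell)^{\ell/2}$. Combine these bounds with $\ell^\ell/\ell!\le e^\ell$. □

For a real homogeneous polynomial $G$ of degree $r$ and $w\sim N(0,I_p)$, define symmetric tensors $T_\ell$ and a number $[G]$ by

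$$E_wG\{p^{-1/2}(w+v)\}=\sum_{\ell\le r}(\ell!)^{-1/2}T_\ell(v,\dots,v),\qquad [G]=\max_\ell\|T_\ell\|. \tag{A.4}$$

**Lemma 3.** *In model (4.1), suppose that $\Pi_I$ takes at most $e^{Kp}$ values, where $K\ge1$. For $r\ge1$ and $2\le u\le Kp/r$,*

$$\|g_{I,r}\|_u\le(CuK)^{r/2}\,\|[Z_{I,r}]\|_u .$$

**Proof of Lemma 3:** Let $H$ be traceless and symmetric of order $\ell$, with $\|H\|_F=1$. Put $\psi(w)=(\ell!)^{-1/2}H(w,\dots,w)$. Then $E\psi^2=1$, and Gaussian integration by parts gives $E\{\psi(w)G(p^{-1/2}w)\}=\langle H,T_\ell\rangle$.

Let $\varrho_s=E(\|w\|^2/p)^{s/2}$. By homogeneity, the coefficient of $G$ on the corresponding unit spherical harmonic is $\langle H,T_\ell\rangle\varrho_{2\ell}^{1/2}/\varrho_{\ell+r}$. Only $\ell\le r$ with $\ell+r$ even contribute, and then $\varrho_{\ell+r}\ge\varrho_{2\ell}\ge1$. Hence

$$\|G\|_{L^2(\nu)}\le\sum_{\ell\le r}\sup_H|\langle H,T_\ell\rangle|. \tag{A.5}$$

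Generate the data under $Q$ by applying an independent Haar matrix $O$ to all covariates of another sample $\mathcal D^0\sim Q$. The tensors of $Z_{I,r}$ become $O^{\otimes\ell}T_\ell(\mathcal D^0)$, and $[Z_{I,r}]$ is unchanged. Conditioning on $\mathcal D^0$ as well as on $\Pi_I$ can only increase the norm we are bounding.

Given $\mathcal D^0$, the history splits the orthogonal group into at most $e^{Kp}$ cells $B$. Put $u'=Kp/r$. By (A.5), Hölder's inequality and Lemma 2 with exponent $u'$,

$$\|E(Z_{I,r}\mid \mathcal D^0,O\in B)\|_{L^2(\nu)}\le\mathrm{pr}(B)^{-1/u'}(CK)^{r/2}[Z_{I,r}].$$

Hypercontractivity on the sphere (Beckner, 1992) bounds the $L^u(\nu)$ norm of a polynomial of degree $r$ by $(u-1)^{r/2}$ times its $L^2(\nu)$ norm. By concavity, $\sum_B\mathrm{pr}(B)^{1-u/u'}\le e^{Kpu/u'}=e^{ru}$. Averaging the $u$th powers over $B$ and $\mathcal D^0$ completes the proof. □

**Lemma 4.** *In model (4.1), let $n\le p$, let $m$ be at most polynomial in $p$, and put $\tau=\max\{1,(mn^2/p^k)^{1/(2k)}\}$. For fixed $r$ and $u=O(\log p)$,*

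$$\|[Z_{I,r}]\|_u\le C_r(\sigma^2\tau\log p)^{r/2}.$$

**Proof of Lemma 4:** We use the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993; see Bandeira et al., 2025, also for the computation of flattenings below). For independent standard Gaussian arrays $w^{(1)},\dots,w^{(r)}$, matrices $B_\iota$ and $u\ge2$, it states that

$$\Big\{E\Big\|\sum_\iota\prod_{e}w^{(e)}_{\iota_e}B_\iota\Big\|_{S_u}^u\Big\}^{1/u}\le(Cu)^{r/2}\max_{\mathcal R\subset\{1,\dots,r\}}\|B^{\mathcal R}\|_{S_u}. \tag{A.6}$$

Here $S_u$ is the Schatten norm. The flattening $B^{\mathcal R}$ has blocks $B_\iota$, with block rows indexed by $(\iota_e)_{e\in\mathcal R}$ and block columns by the other $\iota_e$. All our dimensions are polynomial in $p$. After increasing $u$ to the order of $\log p$, we may therefore use operator norms.

*Step 1: diagrams.* By Wick's formula, $T_\ell(v,\dots,v)$ is $\sigma^rp^{-r/2}$ times a bounded linear combination of a bounded number of diagram sums. A diagram consists of node slots. Each node slot contains a positive even number of observation slots, because $\theta_j$ has been averaged out. Each observation slot carries $Y\mathcal H_\alpha(x)$, with $\alpha\in\{k,k+2,\dots\}$ legs. Of the $r$ legs, $r-\ell$ are contracted in pairs, and the $\ell$ open legs are contracted with $v$. The sum runs over distinct nodes and distinct observations.

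Each node slot has an even number of legs. Match them in pairs, staying inside an observation slot whenever possible. The matches and contractions together form cycles and $\ell/2$ paths that end in open legs. Assign one end of each path to the rows and the other end to the columns. The diagram sum is then $(v^{\otimes\ell/2})^{\mathrm T}\mathbf Mv^{\otimes\ell/2}$ for a matrix $\mathbf M$, and it suffices to bound $\|\mathbf M\|$.

*Step 2: decoupling.* Randomly partition the nodes among the node slots, and their observations among the observation slots. Then $\mathbf M$ is a constant times the average of the sums in which each slot is confined to its own class. In such a sum, use

$$\mathcal H_\alpha(x)=\alpha^{\alpha/2}E\Big(x^{(1)}\otimes\dots\otimes x^{(\alpha)}\Bigm|\alpha^{-1/2}\sum_lx^{(l)}=x\Big)$$

with independent standard Gaussian $x^{(l)}$. Absorb the sign $Y$ into $x^{(1)}$, and restore the full index ranges with fresh Gaussian variables. By Jensen's inequality, these steps cost only a factor $C_r$.

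The result has the form (A.6), with one Gaussian array per leg. There is a summation index of range $m$ for each node slot, of range $n$ for each observation slot, and of range $p$ for each contracted pair or open leg. The array of a leg is indexed by its node, observation and coordinate.

*Step 3: flattenings.* A set $\mathcal R$ colors each leg "row" or "column". Call an index one-sided if all its occurrences have the same color. For an open leg, the side assigned in Step 1 counts as an occurrence. Up to zero rows and columns, $B^{\mathcal R}$ is a tensor product of all-ones vectors for the one-sided indices and identity matrices for the others. So $\|B^{\mathcal R}\|^2$ is the product of the ranges of the one-sided indices.

Let $d$ be the number of matches whose two legs differ in color. The color changes somewhere along each path, so at least $\ell/2-d$ of the $(r+\ell)/2$ coordinate indices are not one-sided. The coordinate indices thus contribute at most $p^{r/2+d}$.

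Consider a node slot with $r'$ legs, $s$ observation slots and $d'$ of these matches. If its node index is one-sided, then $d'=0$, and it contributes

$$mn^s\le(mn^2)^{s/2}\le(\tau^2p)^{r'/2}.$$

Otherwise it contributes $n^{s_0}$, where $s_0$ counts its one-sided observation slots. Each of those contains a match of one color, because $k\ge2$. Hence $d'\le r'/2-s_0$ and $n^{s_0}p^{d'}\le p^{r'/2}$.

Multiplying over the node slots gives $\|B^{\mathcal R}\|^2\le p^{r/2}(\tau^2p)^{r/2}=(\tau p)^r$. The lemma follows from (A.6). □

**Lemma 5.** *In model (4.1) with $n\le p^{1/3}$, we have $\|Z_{j,r}\|_2\le(C\sigma)^r$ for $r\ge n$, and $\|[Z_{j,r}]\|_2\le(C\sigma)^r$ for $1\le r<n$. The constant depends only on $k$.*

**Proof of Lemma 5:** The bound $|\phi|\le1$ at $\sigma=1$ gives $\sum_\alpha s_\alpha^2\alpha!\le1$. Orthogonality then gives $\|Z_{j,r}\|_2^2\le2^n\sigma^{2r}$, which proves the first claim.

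For the second, let $P_r(z)$ be the part of degree $r$ of

$$E_\theta\prod_i\{1+\theta Y_{i,j}e^{-k^2/2}\sin^k(\sigma z_i)\},\qquad z\in\mathbb C^n.$$

Since $k\ge2$, this function has modulus at most $\exp(C\sigma^2\|z\|^2)$. Cauchy's estimate gives $|P_r(z)|\le(C\sigma^2\|z\|^2/r)^{r/2}$.

Let $X$ be the design matrix of the node, $\Xi$ an independent copy, and $\widetilde X=X+\mathrm i\Xi$. Then $Z_{j,r}(b)=E_\Xi P_r(\widetilde Xb)$. By Wick's formula, the expectation over $w$ in (A.4) depends on $p^{-1/2}\widetilde Xw$ only through the complex symmetric matrix $\Delta=\widetilde X\widetilde X^{\mathrm T}/p$. Takagi's factorization gives $\Delta=UU^{\mathrm T}$ with $\|U\|^2=\|\Delta\|$. We may therefore replace $p^{-1/2}\widetilde Xw$ by $Uw'$, where $w'\sim N(0,I_n)$.

For all complex $v$ with $\|v\|^2\le r$, the left side of (A.4) thus has modulus at most

$$(C\sigma^2/r)^{r/2}E_{\Xi,w'}V^{r/2},\qquad V=\|\Delta\|\|w'\|^2+r\|\widetilde X\|^2/p.$$

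By Cauchy's estimate and $\ell!\le r^\ell$, the same quantity bounds $[Z_{j,r}]$.

The identity parts of $XX^{\mathrm T}/p$ and $\Xi\Xi^{\mathrm T}/p$ cancel in $\Delta$. The standard singular value bounds for the stacked $2n\times p$ Gaussian matrix show that $\|\Delta\|$ and $\|\widetilde X\|^2/p$ have $L^n$ norms at most $C(n/p)^{1/2}$ and $C$. Hence $\|V\|_r\le C(n^{3/2}p^{-1/2}+r)\le Cr$, which proves the second claim. □

## S2 Proof of Theorem 1

Let $A_{I,\pi}$ be the set of data on which cluster $I$ emits the outgoing messages of a history $\pi$ when it is fed the incoming ones. By induction on the rounds, the event $\{\Pi_I=\pi\}$ is the product of $A_{I,\pi}$ and an event on the remaining nodes.

Suppose $I$ splits into $I_1$ and $I_2$. The pair $(\Pi_{I_1},\Pi_{I_2})$ determines $\Pi_I$. Each of its level sets is likewise a product of $A_{I_1,\pi_1}$, $A_{I_2,\pi_2}$ and an event on the remaining nodes. For integrable functions $U_1,U_2$ of the data in $I_1,I_2$, it follows that

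$$E_Q(U_1U_2\mid\Pi_I)=E_Q\{E_Q(U_1\mid\Pi_{I_1})E_Q(U_2\mid\Pi_{I_2})\mid\Pi_I\}. \tag{A.7}$$

Put $f_I=E_Q(Z_I\mid\Pi_I)$ and $g_I=\sum_{r\le R}g_{I,r}$. Define recursively

$$\widetilde f_{\{j\}}=\min(f_{\{j\}},\Lambda^2),\qquad \widetilde f_I=\min\{E_Q(\widetilde f_{I_1}\widetilde f_{I_2}\mid\Pi_I),\Lambda^2\}.$$

By (A.7), $0\le\widetilde f_I\le f_I$. We bound $e_I=\|\widetilde f_I-g_I\|_1$.

Condition (C1) gives $\|g_I\|_q\le\Lambda$. Hence $|g_I|>\Lambda^2$ has probability at most $\Lambda^{-q}$ under $Q\otimes\nu$, and $\|(g_I-\Lambda^2)_+\|_1\le\Lambda^{2-q}$. Since

$$|\min(z,\Lambda^2)-g|\le|z-g|+(g-\Lambda^2)_+,$$

each truncation adds at most $\Lambda^{2-q}$ to the error. Also $e^{-\kappa R}\le\Lambda^{-q}$, so Condition (C2) gives $e_{\{j\}}\le2\Lambda^{2-q}$.

For a larger cluster, (A.7) shows that $E_Q(g_{I_1}g_{I_2}\mid\Pi_I)$ equals $g_I$ plus terms of degree above $R$. Therefore

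$$\|E_Q(g_{I_1}g_{I_2}\mid\Pi_I)-g_I\|_1\le\sum_{\substack{r,s\le R\\ r+s>R}}\|g_{I_1,r}\|_2\|g_{I_2,s}\|_2\le e^{-\kappa R}\Lambda^2\le\Lambda^{2-q}.$$

Next write

$$\widetilde f_{I_1}\widetilde f_{I_2}-g_{I_1}g_{I_2}=(\widetilde f_{I_1}-g_{I_1})\widetilde f_{I_2}+g_{I_1}(\widetilde f_{I_2}-g_{I_2}).$$

The first term has $L^1$ norm at most $\Lambda^2e_{I_1}$. On $\{|g_{I_1}|\le\Lambda^2\}$, the second contributes at most $\Lambda^2e_{I_2}$. On the complement, Hölder's inequality bounds its contribution by $\Lambda(\Lambda^2+\Lambda)\Lambda^{2-q}$. Altogether,

$$e_I\le\Lambda^2(e_{I_1}+e_{I_2})+4\Lambda^{5-q}.$$

Because $\Lambda\ge4$, induction gives $e_I\le\Lambda^{3l+6-q}$ for clusters of height at most $l$. For the full set $I$, this is at most $\Lambda^{-1}$.

For that set, $\Pi_I$ is all that the central node sees, and $f_I$ is the density of $(\Pi_I,\beta)$ relative to its law under $Q\otimes\nu$. Both $f_I$ and $g_I$ have mean one, so $\|f_I-\widetilde f_I\|_1=E(g_I-\widetilde f_I)\le\Lambda^{-1}$. Under $Q\otimes\nu$, the estimate is independent of $\beta$, so $|\widehat\beta^{\mathrm T}\beta|\ge\rho$ has probability at most $2e^{-p\rho^2/2}$. The bound $\widetilde f_I\le\Lambda^2$ completes the proof. □

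## S3 Proof of Theorem 2

Under $Q$, let the responses have densities $\bar f_j$ and be independent of the Gaussian covariates. Let $X_I$ be the design matrix of cluster $I$, and set

$$Z_{I,r}(b)=\sum_{\|a\|_1=r}\Big\{\prod_{i,j}c_{j,a_{i,j}}(Y_{i,j})\Big\}e^{\mathrm i\omega a^{\mathrm T}X_Ib}.$$

These terms are real. They have mean zero for $r\ge1$, because $f_j(\cdot\mid u)$ integrates to one for every $u$.

Let $u\le q$ be even, and note that $q\le M$. Suppose that $\mathcal A=\{a\in\mathbb Z^{un|I|}:\|a\|_1\le ur\}$ meets the requirements of Lemma 1. Given $\Pi_I=\pi$, the data of $I$ have law $Q(\cdot\mid A_{I,\pi})$. Write $g_{I,r}^u$ as an expectation over $u$ independent copies from this law, and stack their design matrices. Then Hölder's inequality and Lemma 1 give

$$\int g_{I,r}^u\,d\nu\le e^{-3\kappa ur}E(\Theta\mid A_{I,\pi}^u)\le84e^{-3\kappa ur}Q(A_{I,\pi})^{-u/M}.$$

We have $Q(A_{I,\pi})\ge Q(\Pi_I=\pi)$, and concavity gives $\sum_\pi Q(\Pi_I=\pi)^{1-u/M}\le2^{htu/M}$. Hence

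$$\|g_{I,r}\|_u\le84e^{-3\kappa r}2^{ht/M}\le84e^{-3\kappa r}\exp(CtL^2/p). \tag{A.8}$$

Take $\Lambda=\exp(c_1p/L^3)$. For $u=q$ and $r\le R$,

$$\log|\mathcal A|\le qR\log(2qN+1)\le C\kappa^{-1}c_1p.$$

Lemma 1 therefore applies when $c_1$ is small. If $c$ is small relative to $c_1$, then (A.8) gives Condition (C1).

For a single node, a large constant $C_1=C_1(\kappa)$ gives

$$\sum_{r>C_1n}e^{\kappa r}\|Z_{j,r}\|_\infty\le e^{-\kappa C_1n}\Big(\sum_{a\in\mathbb Z}e^{-\kappa|a|}\Big)^n\le1 .$$

For $r\le C_1n$, take $u=2$. Then $|\mathcal A|\le e^{Cn}$ and its elements have norm at most $2C_1n$. So Lemma 1 applies when $n\le cp$, and (A.8) gives Condition (C2).

Theorem 1 with $\rho=1/L$ proves Theorem 2. Corollary 1 is the case of a path with $n=1$, in which the memory is relayed back to the start after each pass. □

**Remark.** The proof also covers parity learning with a fixed noise rate in $(0,1/2)$. Here $x$ and $b$ are uniform on $\mathbb F_2^p$, and $Z_j=1+\eta Y(-1)^{x^{\mathrm T}b}$ with $0<\eta<1$. Now $\Theta$ counts the binary $a\in\mathcal A$ with $X^{\mathrm T}a=0$. If these span $d$ dimensions, then $\Theta\le2^d$ and $\mathrm{pr}(d\ge s)\le(|\mathcal A|2^{-p})^s$, so the conclusion of Lemma 1 holds. The probability of recovering $b$ is at most $\Lambda^22^{-p}+\Lambda^{-1}$ whenever $JS\le cp^2/L^5$. The question of Lyu et al. (2023) concerns noiseless labels and larger samples, and is not settled by this.

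## S4 Proof of Theorem 3

Let $m$ now count the contributing nodes. It is polynomial in $p$, and $m\ge p^k/n^2\ge p^{4/3}$. We have $E\widehat A_{j,l}=\gamma_j\beta(\beta^{\otimes(k-1)})^{\mathrm T}$ with $|\gamma_j|\le1$. So $\widehat\Omega=m^{-1}\sum_j\widehat\Omega_j$ has mean $\bar\lambda\beta\beta^{\mathrm T}$, where $\bar\lambda\ge\lambda$.

Since $|Y|\le1$, Gaussian hypercontractivity and the Marcinkiewicz–Zygmund inequality give

$$\|\langle\widehat A_{j,l}-E\widehat A_{j,l},B\rangle\|_8\le Cn^{-1/2}\|B\|_F$$

for every fixed matrix $B$. Put $S_j=\widehat\Omega_j-E\widehat\Omega_j$. Applying this bound to the two independent groups in turn gives $\|u^{\mathrm T}S_jv\|_8\le Cp^{(k-1)/2}/n$ for unit vectors $u,v$. Consequently,

$$\|ES_j^2\|\le Cp^k/n^2,\qquad (E\max_j\|S_j\|^2)^{1/2}\le Cm^{1/8}p^{(k+1)/2}/n\le C(mp^k)^{1/2}/n.$$

For independent centered symmetric $p\times p$ matrices, Tropp (2016) proves that

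$$\Big(E\Big\|\sum_jS_j\Big\|^2\Big)^{1/2}\le C\log p\,\Big\{\Big\|\sum_jES_j^2\Big\|^{1/2}+(E\max_j\|S_j\|^2)^{1/2}\Big\}.$$

Hence $\|\widehat\Omega-\bar\lambda\beta\beta^{\mathrm T}\|=O_P(\lambda p^{-\epsilon/2}\log p)$.

The leading eigenvector of $\widehat\Omega$ is thus consistent, and every other eigenvalue is smaller in modulus by a factor $O_P(p^{-\epsilon/2}\log p)$. The tangent of the initial angle to that eigenvector is $O_P(p^{1/2})$, so it is $o_P(1)$ after $\lceil2/\epsilon\rceil$ steps. With probability tending to one, all transmitted numbers and all inverse normalizing factors are polynomially bounded. Rounding to $C\log p$ bits, with $C$ large, therefore changes the output by $o_P(1)$. □

## S5 Proof of Theorem 4

Use model (4.1) with $\beta\sim\nu$. Here $m$ is at most polynomial in $p$, so $h$ and $q$ are $O(\log p)$. Put $\delta_0=\min\{a/k,\epsilon/(2k)\}$ and $K=\max(1,ht/p)$. The assumptions give

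$$K\le Cp^\delta\log p,\qquad \sigma^2\le\sigma^2\tau\le Cp^{-\delta_0}.$$

Fix any constant $\Lambda\ge4$, and take $e^\kappa=p^{(\delta_0-\delta)/4}$. Then $R$ is bounded. By Lemmas 3 and 4, uniformly over clusters and $1\le r\le R$,

$$e^{\kappa r}\|g_{I,r}\|_q\le C_r(\log p)^{3r/2}p^{-(\delta_0-\delta)r/4}\to0.$$

This gives Condition (C1). By Lemmas 3 and 5, $\|g_{\{j\},r}\|_1\le(CK\sigma^2)^{r/2}$ for all $r\ge1$, which gives Condition (C2).

Since $\Lambda$ is arbitrary, Theorem 1 yields $E|\widehat\beta^{\mathrm T}\beta|\to0$, where the expectation includes $\beta$ and the signs. For each $p$, some fixed $(\beta,\theta_1,\dots,\theta_m)$ has expectation no larger than this average. These are the required models. □
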